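# Risk Bounds for the Majority Vote: An Empirical C-Bound with Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-bound controls the risk of a majority vote by two moments of its margin under the unknown data distribution. We determine, up to an absolute constant, the cost of computing these moments on the $m$ training examples instead. Suppose that the voters span a space of dimension $d$, and that the empirical C-bound of a vote is within $\Delta$ of its minimum. The complexity cost is then $\sqrt{\Delta d/m}+d/m$, simultaneously for all votes and for every distribution. It contains no logarithmic factor and does not depend on the size of the margin. In particular, a minimizer of the empirical C-bound pays $d/m$ with high probability, where uniform convergence charges $\sqrt{d/m}$. We prove a matching lower bound. For a regularized minimizer, we also replace $d$ by an effective dimension computed from the data. The proofs use a PAC-Bayesian argument whose posterior is a distribution on sequences of deleted examples.

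## 1. Previous Work

This paper strengthens the C-bound of Germain et al. (2015, Theorem 11), first stated by Lacasse et al. (2006), and the guarantees that they derive from it for the algorithm MinCq.

Several tools are borrowed. Writing the Chebyshev–Cantelli inequality as a minimum of quadratic losses is classical, and Wu et al. (2021) used it for majority votes. The leave-one-out analysis of least squares through leverages comes from Forster and Warmuth (2002) and Mourtada et al. (2021). Priors on sequences of indices come from the sample compression theory of Laviolette and Marchand (2007). Other sources are credited where they are used.

## 2. Introduction

Let $B_Q$ be the majority vote with weights $Q$, and let $\mu_1,\mu_2$ be the first two moments of its margin. When $\mu_1>0$, the C-bound states that the risk of $B_Q$ is at most $1-\mu_1^2/\mu_2$. A learner only observes the empirical value $\mathcal C_Q^S$ of this quantity, and chooses $Q$ on the same sample $S$. The question is how much must be added to $\mathcal C_Q^S$ to obtain a valid bound.

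Germain et al. (2015) estimate the two moments. With $\mu_1$ now the empirical mean margin, their PAC-Bound 3, which justifies MinCq, stays close to one unless $m$ is at least of order $\mu_1^{-4}$. They report trivial bound values in their main experiments, where $\mu_1\approx10^{-4}$. The later second-order bounds of Masegosa et al. (2020), Viallard et al. (2021), Wu et al. (2021) and Wu and Seldin (2022) are sharper or easier to optimize. They still estimate moments of the unnormalized margin, and so lose the scale invariance of the C-bound.

Other approaches avoid moments. They include margin bounds (Schapire et al., 1998; Høgsgaard and Larsen, 2025; Larsen and Schalburg, 2025) and PAC-Bayesian bounds on the space of weights (Zantedeschi et al., 2021; Bastian et al., 2026). Vapnik–Chervonenkis (VC) theory gives a scale-invariant cost of order $\sqrt{d/m}$. In all these bounds, the complexity appears under a square root once the training error is a positive constant.

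A cost of order $d/m$ is known *in expectation* for clipped least squares and a related predictor (Forster and Warmuth, 2002; Mourtada et al., 2021). However, Mourtada et al. show that these excess risk guarantees fail with constant probability. High-probability stability bounds (Bousquet et al., 2020) do not help, since least squares is not uniformly stable.

We show that the fast rate does hold with high probability when the risk is compared with the *empirical* C-bound. Let $\Delta_Q$ be the difference between $\mathcal C_Q^S$ and its minimum over $Q$, and fix $\kappa\in[0,1]$. With probability at least $1-\delta$, every $Q$ with $\mu_1>0$ and $\mathcal C_Q^S\le\kappa$ satisfies

$$
R_D(B_Q)\le \mathcal C_Q^S+c\left(\sqrt{\frac{\Delta_Q\,d}{m}}+\frac dm+\sqrt{\frac{\kappa\ln(e/\delta)}{m}}+\frac{\ln(e/\delta)}m\right).\tag{1}
$$

Letting $m\to\infty$ recovers the C-bound. For a minimizer, an accuracy $\epsilon$ takes $O(d/\epsilon+\ln(e/\delta)/\epsilon^2)$ examples, whereas VC theory asks for $O((d+\ln(e/\delta))/\epsilon^2)$.

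Section 4 shows that two votes that are close on the sample have close generalization gaps. Section 5 develops the PAC-Bayesian theory of deleted examples. Section 6 combines the two to prove (1), in a stronger form where a margin error may replace $\mathcal C_Q^S$, and shows that every term of (1) is necessary. Section 7 treats sets of voters of large dimension.

## 3. Basic Definitions

Examples $(x,y)\in\mathcal X\times\{-1,1\}$ are drawn from a distribution $D$, and $S\sim D^m$. As for MinCq, the voters $f_1,\dots,f_{2n}:\mathcal X\to[-1,1]$ are *self-complemented*, meaning that $f_{n+j}=-f_j$. They are fixed before $S$ is drawn, and $d\ge1$ is the dimension of their span. Adding complements to a finite set of voters does not change $d$.

We identify an example with the vector $z=y\,(f_1(x),\dots,f_n(x))/\sqrt n$. These vectors have norm at most one and lie in a subspace of dimension $d$. We write $\mathbf E_D$ for the expectation over $z\sim D$, and $\mathbf E_T$ for the average over a sample $T$. Sums over samples count repetitions. The letter $c$ denotes an absolute constant that may change from line to line.

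Given a distribution $Q$ on the voters, define $q\in\mathbb R^n$ by $q_j=\sqrt n\,(Q(f_j)-Q(f_{n+j}))$. The margin and the risk of the majority vote are

$$
M_Q=\mathop{\mathbf E}_{f\sim Q}y f(x)=\langle q,z\rangle,\qquad R_D(B_Q)=\Pr_D(M_Q\le0).
$$

Thus ties count as errors, as in Germain et al. (2015). We call $Q$ *quasi-uniform* if $Q(f_j)+Q(f_{n+j})=1/n$ for every $j\le n$. In that case $\|q\|\le1$.

Let $\mu_1=\mathbf E_SM_Q$ and $\mu_2=\mathbf E_SM_Q^2$, and let $\mathcal Q_S$ be the set of all $Q$ with $\mu_1>0$. For $Q\in\mathcal Q_S$ and a fixed $\lambda\ge0$, put

$$
\mathcal C^S_{Q,\lambda}=1-\frac{\mu_1^2}{\mu_2+\lambda\|q\|^2/m},\qquad w_Q=\frac{\mu_1\,q}{\mu_2+\lambda\|q\|^2/m}.
$$

The empirical C-bound is $\mathcal C_Q^S=\mathcal C_{Q,0}^S$, and $\Delta_Q=\mathcal C_Q^S-\min_{Q'\in\mathcal Q_S}\mathcal C_{Q'}^S$.

These quantities come from a least squares problem. For a sample $T$, define

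$$
A_T=\lambda I+\sum_{z\in T}zz^\top,\qquad \|u\|_T^2=u^\top A_Tu,\qquad L_T(w)=\lambda\|w\|^2+\sum_{z\in T}(1-\langle w,z\rangle)^2 .
$$

The vector $w_T=A_T^+\sum_{z\in T}z$, where $+$ denotes the pseudo-inverse, minimizes $L_T(\cdot)$. We write $L_T=L_T(w_T)\le|T|$. The *effective dimension* is

$$
d_T=\sum_{z\in T}z^\top A_T^+z=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\le\min\{d,\ |T|/\lambda\},
$$

where the $\sigma_j$ are the nonzero eigenvalues of $\sum_{z\in T}zz^\top$. Neither $L_T$ nor $d_T$ decreases when examples are added to $T$.

**Proposition 1.** *For every $Q\in\mathcal Q_S$, we have $m\,\mathcal C^S_{Q,\lambda}=L_S+\|w_Q-w_S\|_S^2$. If $\mathcal Q_S$ is nonempty, the minimum of $\mathcal C^S_{Q,\lambda}$ over $\mathcal Q_S$ is $L_S/m$.*

**Proof.** The function $t\mapsto L_S(tq)/m=1-2t\mu_1+t^2(\mu_2+\lambda\|q\|^2/m)$ is smallest when $tq=w_Q$, where it equals $\mathcal C^S_{Q,\lambda}$. The normal equations give $L_S(w)=L_S+\|w-w_S\|_S^2$, which proves the identity. If $\mathcal Q_S$ is nonempty, then $L_S<m$, so $\mathbf E_S\langle w_S,z\rangle>0$. A small positive multiple of $w_S$ is the vector $q$ of some quasi-uniform $Q$, and this $Q$ attains $L_S/m$. ∎

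We will evaluate margins with the following losses.

**Definition 2.** A Lipschitz function $\ell:\mathbb R\to[0,\infty)$ is *$\Lambda$-regular* if it is constant on $(-\infty,-1]$, vanishes on $[1,\infty)$, satisfies $\ell(t)\le\Lambda(1-t)^2$, and has a derivative of total variation at most $\Lambda$.

A $1$-regular loss is $\frac12$-Lipschitz and takes values in $[0,1]$. For any loss $\ell$, we write $\ell_w(z)=\ell(\langle w,z\rangle)$, and we call $G_T(w)=\mathbf E_D\ell_w-\mathbf E_T\ell_w$ the *generalization gap*.

## 4. From Empirical Distances to Generalization Gaps

This section shows that $\|w-w'\|_T$ controls $G_T(w)-G_T(w')$ for every distribution. The obstacle is that the true second moment of $\langle w-w',z\rangle$ can be arbitrarily larger than the empirical one. We prove that a small part of the distribution accounts for this. Throughout, $T\sim D^s$ and $\beta\ge1$.

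### 4.1 The Leverage of a New Example

The *leverage* of $z$ relative to $T$ is

$$
h_T(z)=z^\top(A_T+zz^\top)^+z=\sup_u\frac{\langle u,z\rangle^2}{\|u\|_T^2+\langle u,z\rangle^2},
$$

with $0/0=0$. It does not increase when $T$ grows. If $z$ lies in the range of $A_T$, it equals $\tau/(1+\tau)$ with $\tau=z^\top A_T^+z$. Otherwise it equals $1$. The next proof uses the forward and backward martingales of Aden-Ali et al. (2023).

**Lemma 3.** *With probability at least $1-2e^{-\beta}$, we have $s\,\mathbf E_Dh_T\le16d_T+8\beta$.*

**Proof.** Let $T_t=(z_1,\dots,z_t)$, and let $\xi_t=h_{T_{t-1}}(z_t)=z_t^\top A_{T_t}^+z_t$ for $s/2<t\le s$. Given $T_{t-1}$, the mean of $\xi_t$ is $\mathbf E_Dh_{T_{t-1}}\ge\mathbf E_Dh_T$. Given the unordered sample $T_t$ and $z_{t+1},\dots,z_s$, its mean is $d_{T_t}/t\le2d_T/s$, by exchangeability. Lemma 10 (Appendix A), applied once in each direction of time, gives

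$$
\tfrac s2\,\mathbf E_Dh_T\le2\sum_t\xi_t+2\beta,\qquad\sum_t\xi_t\le4d_T+\beta.\qquad∎
$$

### 4.2 Domination of the True Second Moments

Define, with $X$ ranging over positive semidefinite matrices,

$$
\Gamma(T)=\sup_{X\succeq0}\Big\{s\,\mathbf E_D\min(1,z^\top Xz)-8\operatorname{tr}(XA_T)\Big\}\in[0,s].
$$

We bound $\Gamma$ by Gaussian PAC-Bayesian smoothing, following Audibert and Catoni (2011) and Oliveira (2016). We then turn it into a weight function, in the manner of Maurey–Nikishin factorization. Cohen et al. (2015) give a related reweighting of the rows of a matrix.

**Lemma 4.** *Let $s\ge2$.*

*(i) With probability at least $1-4e^{-\beta}$, we have $\Gamma(T)\le c(d_T+\beta)$.*

*(ii) For every $T$, there is a function $a(z)\in[0,1]$ such that*

$$
s\,\mathbf E_D(1-a)\le\Gamma(T),\qquad s\,\mathbf E_D\big[a\,\langle u,z\rangle^2\big]\le8\|u\|_T^2\quad\text{for all }u .
$$

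**Proof.** (i) Split $T$ into $T'$ and $T''$, of sizes $s'=\lfloor s/2\rfloor$ and $s''=\lceil s/2\rceil$. Condition on $T'$. Write $h=h_{T'}$, and let $\Pi$ be the orthogonal projection onto the range of $A_{T'}$. On this range, take the prior $\pi=N(0,A_{T'}^+)$ and the posteriors $\rho_X=N(0,A_{T'}^++\Pi X\Pi)$. With $Y=A_{T'}^{1/2}XA_{T'}^{1/2}$,

$$
\mathrm{KL}(\rho_X\|\pi)=\tfrac12\big(\operatorname{tr}Y-\ln\det(I+Y)\big)\le\tfrac12\operatorname{tr}(XA_{T'}).
$$

A standard Gaussian $g$ has $\mathbf E\min(1,g^2)\ge\frac12$. Hence $\frac12\min(1,v)\le\mathbf E\min(1,vg^2)\le\min(1,v)$ for $v\ge0$. It follows that, for every $z$,

$$
\tfrac12\big(\min(1,z^\top Xz)-h(z)\big)\le\mathop{\mathbf E}_{\theta\sim\rho_X}\min(1,\langle\theta,z\rangle^2)\le z^\top Xz+2h(z).
$$

Indeed, for $z$ in the range of $A_{T'}$, the variance of $\langle\theta,z\rangle$ is $\tau+z^\top Xz$ with $\tau=z^\top A_{T'}^+z$, and $\min(1,\tau)\le2h(z)$. For other $z$, both inequalities hold because $h(z)=1$.

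Apply Lemmas 10 and 11 to the loss $\min(1,\langle\theta,z\rangle^2)$ on $T''$. With probability at least $1-e^{-\beta}$, for all $X$,

$$
\frac{s''}4\,\mathbf E_D\min(1,z^\top Xz)\le\operatorname{tr}(XA_T)+\frac{s''}4\mathbf E_Dh+2\sum_{z\in T''}h(z)+\beta .
$$

By Lemma 10, $\sum_{T''}h\le2s''\mathbf E_Dh+\beta$ with probability at least $1-e^{-\beta}$. By Lemma 3, $s''\mathbf E_Dh\le c(d_{T'}+\beta)$ with probability at least $1-2e^{-\beta}$. Multiplying by $8$ and using $d_{T'}\le d_T$ proves (i).

(ii) Consider

$$
F(a,X)=s\,\mathbf E_D[1-a+a\,z^\top Xz]-8\operatorname{tr}(XA_T),
$$

so that $\Gamma(T)=\sup_X\min_aF(a,X)$. The set $\{a\in L^\infty(D):0\le a\le1\}$ is convex and weak-\* compact, and $F$ is affine and continuous in each argument. By the minimax theorem of Sion (1958), a single $a$ satisfies $F(a,X)\le\Gamma(T)$ for all $X$. Taking $X=0$ gives the first inequality. Taking $X=t\,uu^\top$ and $t\to\infty$ gives the second. ∎

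### 4.3 Increments of the Generalization Gap

Here $\lambda=0$ and $\ell$ is $1$-regular. Let $\Psi(T)$ be the smallest number $\Psi\ge0$ such that

$$
s\,|G_T(w)-G_T(w')|\le\|w-w'\|_T\sqrt\Psi+\Psi\qquad\text{for all }w,w'.\tag{2}
$$

**Lemma 5.** *If $s\ge4$, then $\Psi(T)\le c(d+\beta)$ with probability at least $1-ce^{-\beta}$.*

**Proof.** Split $T$ as above. Condition on $T'$, and take the function $a$ that Lemma 4 associates with $T'$. For arbitrary $w,w'$, put $u=w-w'$ and $F=\ell_w-\ell_{w'}$. We bound $\sum_{z\in T''}(\mathbf E_DF-F(z))$ by writing $F=(1-a)F+aF$.

Since $|F|\le1$, the first part contributes at most

$$
s''\mathbf E_D(1-a)+\sum_{z\in T''}(1-a(z))\le3s''\mathbf E_D(1-a)+\beta\le c(d+\beta)
$$

in absolute value. By Lemmas 10 and 4, this holds with probability at least $1-5e^{-\beta}$.

For the second part, write $\ell'(t)=\nu((-\infty,t])$ almost everywhere, where $\nu$ is a signed measure of total variation at most one. Then

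$$
a(z)F(z)=\int_0^1\!\!\int a(z)\,\langle u,z\rangle\,\mathbf 1\{\langle w'+\theta u,z\rangle\ge b\}\,\nu(db)\,d\theta .
$$

Lemma 12 bounds the deviations of all these integrands on a single event of probability at least $1-2e^{-\beta}$. Its variance term satisfies

$$
V(u)\le s''\mathbf E_D[a\langle u,z\rangle^2]+\|u\|_{T''}^2\le16\|u\|_T^2 .
$$

So the second part contributes at most $c\sqrt{d+\beta}\,\|u\|_T$ in absolute value.

None of these events depends on $w$ or $w'$. Exchange the roles of $T'$ and $T''$, and add the two bounds. ∎

## 5. PAC-Bayesian Theory for Deleted Examples

By Lemma 5, it remains to bound the gap of the single vector $w_S$. We do so by deleting $k$ examples one at a time. Each deleted example serves as a test point for the solution computed without it, while random deletions move the solution very little.

In this section $\lambda\ge0$, $m\ge8$ and $1\le k\le m/4$. We fix a threshold $B\in[2,\infty]$ and a continuous loss with $0\le\ell(t)\le\min\{1,(1-t)^2\}$.

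### 5.1 A Posterior on Deletion Sequences

For $z\in T$, let $h_z=z^\top A_T^+z=h_{T\setminus z}(z)$ and $r_z=1-\langle w_T,z\rangle$. Thus $\sum_{z\in T}h_z=d_T$ and $\sum_{z\in T}r_z^2\le L_T$. When $h_z<1$, the matrices $A_T$ and $A_{T\setminus z}$ have the same range. Substitution in the normal equations then gives the classical identities

$$
w_{T\setminus z}=w_T-\frac{r_z}{1-h_z}A_T^+z,\qquad1-\langle w_{T\setminus z},z\rangle=\frac{r_z}{1-h_z}.\tag{3}
$$

Call $z$ *removable* if $h_z\le\frac12$ and $|r_z|\le B$. Put $v_z=\ell_{w_{T\setminus z}}(z)$ if $z$ is removable, and $v_z=2$ otherwise. Define

$$
\widehat\ell(T)=\frac1{|T|}\sum_{z\in T}v_z,\qquad Z(T)=1-\tfrac12\widehat\ell(T).
$$

Suppose that $d_S\le m/8$. A subsample $T$ of $S$ with $|T|\ge3m/4$ has at least $|T|-2d_S-L_S/4\ge m/4$ removable examples. Hence $|T|Z(T)\ge m/8$ and $\frac18\le Z(T)\le1$.

Start from $S_0=S$. For $t=1,\dots,k$, obtain $S_t$ by deleting one example $z$ from $S_{t-1}$, chosen with probability

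$$
\frac{1-v_z/2}{|S_{t-1}|\,Z(S_{t-1})}\le\frac8m,\tag{4}
$$

where $v_z$ is computed in $S_{t-1}$. Only removable examples are deleted. Let $\rho$ be the law of the sequence of deleted indices.

Finally, draw $t$ uniformly from $\{1,\dots,k\}$, independently of the deletions, and set

$$
T=S_{t-1},\qquad w^-=w_{S_t}.
$$

The symbol $\mathbf E_\rho$ averages over the deletions and over $t$, with $S$ fixed.

**Lemma 6.** *If $d_S\le m/8$, then*

$$
\mathbf E_\rho\|w^--w_T\|_T\le16\sqrt{d_S/m},\qquad
\mathbf E_\rho\|w^--w_S\|_T^2\le c\Big(\frac{k^2L_S}{m^2}+\frac km\,W\Big),
$$

*where $W=\min\{L_S,B^2d_S\}$ if $B<\infty$, and $W=L_S$ if $B=\infty$.*

**Proof.** By (3), deleting a removable $z$ from $T$ moves the solution by at most $2|r_z|\sqrt{h_z}$ in the norm $\|\cdot\|_T$. The first claim follows from (4), the Cauchy–Schwarz inequality and $L_S\le m$.

For the second, let $U_0=0$ and $U_j=\|w_{S_j}-w_S\|^2_{S_{j-1}}$. The vector $u=w_{S_{j-1}}-w_S$ satisfies $\|u\|^2_{S_{j-1}}\le U_{j-1}$. If $z$ is deleted at step $j$, then (3) gives

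$$
U_j\le U_{j-1}+4|r_z|\,|\langle u,z\rangle|+4r_z^2h_z .
$$

By (4) and Cauchy–Schwarz, the conditional mean of $U_j$ is at most

$$
U_{j-1}+\frac{32}m\sqrt{L_SU_{j-1}}+\frac{32W}m\le\Big(1+\frac1k\Big)U_{j-1}+\frac{256kL_S}{m^2}+\frac{32W}m .
$$

Iterate at most $k$ times and use $(1+1/k)^k\le e$. ∎

### 5.2 A PAC-Bayesian Theorem for Deletion Sequences

In the next theorem, $(\Phi,\bar d)$ stands for $(\Gamma,d_S)$. When $\lambda=0$ and $\ell$ is $1$-regular, it may instead stand for $(\Psi,d)$.

**Theorem 7.** *Let $\beta\ge1$. With probability at least $1-2e^{-\beta}$ over $S$, either $d_S>m/8$ or both of the following hold:*

$$
\mathbf E_\rho\,\frac{\mathbf E_D\ell_{w^-}-\widehat\ell(T)}{Z(T)}\le\frac{2\beta}k,\qquad
\mathbf E_\rho\,\Phi(T)\le c\Big(\bar d+\beta+\frac{kL_S}m\Big).\tag{5}
$$

**Proof.** Let the prior $\pi$ be uniform on sequences $(i_1,\dots,i_k)$ of distinct indices. For such a sequence, let $S_j$ be $S$ without $z_{i_1},\dots,z_{i_j}$, and let $g_j=1-\frac12\ell_{w_{S_j}}$. For every fixed sequence,

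$$
\mathop{\mathbf E}_{S\sim D^m}\ \prod_{j=1}^k\frac{g_j(z_{i_j})}{\mathbf E_Dg_j}=1 .
$$

To see this, integrate first over $z_{i_1}$, which occurs only in the first numerator, then over $z_{i_2}$, and so on. On the other hand, (4) gives

$$
\mathrm{KL}(\rho\|\pi)=\mathbf E_\rho\sum_{j=1}^k\ln\frac{g_j(z_{i_j})}{Z(S_{j-1})}.\tag{6}
$$

Apply Lemma 11 to the logarithm of the product. The terms $\ln g_j(z_{i_j})$ cancel against those of (6). Thus, with probability at least $1-e^{-\beta}$,

$$
\mathbf E_\rho\sum_{j=1}^k\ln\frac{Z(S_{j-1})}{\mathbf E_Dg_j}\le\beta .
$$

The inequality $\ln(Z/G)\ge(Z-G)/Z$ now gives the first claim.

For the second, observe that $v_z\le4r_z^2+4h_z$ for every $z$. This follows from (3) when $z$ is removable, and from $h_z>\frac12$ or $|r_z|>2$ when it is not. Since $g_j\le1$ and $\ln(1/Z)\le(1-Z)/Z\le4\widehat\ell$, Equation (6) yields

$$
\mathrm{KL}(\rho\|\pi)\le ck(L_S+d_S)/m .
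$$

For fixed indices and fixed $t$, the sample $S_{t-1}$ is i.i.d. Integrating the tail bound of Lemma 4 shows that

$$
\mathop{\mathbf E}_{S\sim D^m}\exp\big(\Gamma(S_{t-1})/c-d_{S_{t-1}}\big)\le c .
$$

Lemma 5 gives the same with $\Psi$ and $d$. Apply Lemma 11 to the pair formed by the sequence and $t$, with $t$ uniform under both prior and posterior. Since $d_{S_{t-1}}\le d_S\le\bar d$, the second claim follows. ∎

We use the first inequality of (5) in the following way. Let $\alpha$ depend only on $S$, and let $\mathcal E\ge0$ depend on the deletions and on $t$. Then

$$
\alpha\le\mathbf E_D\ell_{w^-}-\widehat\ell(T)+\mathcal E\ \text{ for every outcome}\quad\Longrightarrow\quad\alpha\le\frac{2\beta}k+8\,\mathbf E_\rho\mathcal E.\tag{7}
$$

This is clear if $\alpha\le0$. Otherwise, divide by $Z(T)\in[\frac18,1]$ and average.

## 6. An Empirical C-Bound with Optimal Rates

We first prove a general theorem for regular losses. We then specialize it to the risk of the majority vote and show that the result is optimal.

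### 6.1 A General Theorem for the Normalized Margin

In this section $\lambda=0$. The *normalized margin* is $\overline M_Q=(\mu_1/\mu_2)M_Q=\langle w_Q,z\rangle$. For $\eta\in(0,1]$ and $\delta\in(0,1)$, put

$$
\varepsilon_Q=\sqrt{\frac{\Delta_Q\,d}m}+\frac dm+\eta\,\mathcal C_Q^S+\frac{\ln(e/\delta)}{\eta m}.
$$

Note that $d/m$ is not divided by $\eta$.

**Theorem 8.** *For any distribution $D$, any $\Lambda$-regular loss $\ell$, any $\eta\in(0,1]$ and any $\delta\in(0,1)$,*

$$
\Pr_{S\sim D^m}\Big(\forall Q\in\mathcal Q_S:\ \mathbf E_D\,\ell(\overline M_Q)\le\mathbf E_S\,\ell(\overline M_Q)+c\Lambda\,\varepsilon_Q\Big)\ge1-\delta .
$$

**Proof.** Dividing by $\Lambda$, we may assume that $\ell$ is $1$-regular. The claim is trivial if $d>m/8$ or $\eta m<8$. Otherwise, use Section 5 with $B=\infty$ and $k=\lfloor\eta m/4\rfloor\ge\eta m/8$. Choose $\beta=\ln(c/\delta)$ so that, with probability at least $1-\delta$, Lemma 5 holds for $S$ and (5) holds for $\Phi=\Psi$.

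*Step 1: the gap of $w_S$.* Since $\sum_{z\in S}\ell_{w_S}(z)\le L_S$ and $|T|\ge m-k$,

$$
G_S(w_S)\le G_T(w_S)+2kL_S/m^2 .
$$

By (2),

$$
G_T(w_S)\le G_T(w^-)+\big(\|w^--w_S\|_T^2+2\Psi(T)\big)/|T| .
$$

Next, every $z\in T$ satisfies $v_z\le\ell_{w_T}(z)+4h_z$. If $z$ is not removable, this holds because $h_z>\frac12$. If it is, we compare the values of $\ell$ at $1-r_z$ and at $1-r_z/(1-h_z)$. When $|r_z|\ge2$, both points lie in the same half-line on which $\ell$ is constant. When $|r_z|<2$, they are at distance at most $4h_z$.

Hence $\widehat\ell(T)\le\mathbf E_T\ell_{w_T}+4d/|T|$. Using the Lipschitz property once more,

$$
G_T(w^-)\le\mathbf E_D\ell_{w^-}-\widehat\ell(T)+\frac{4d}{|T|}+\frac{\|w^--w_T\|_T}{\sqrt{|T|}} .
$$

Chain the three displayed inequalities and apply (7) with $\alpha=G_S(w_S)$. Lemma 6 and (5) bound the mean of the error terms, and we obtain

$$
G_S(w_S)\le\frac{2\beta}k+\frac cm\Big(d+\beta+\frac{kL_S}m\Big)\le c\Big(\frac dm+\eta\frac{L_S}m+\frac\beta{\eta m}\Big).
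$$

*Step 2: all votes.* Proposition 1 gives $\|w_Q-w_S\|_S^2=m\Delta_Q$. By Lemma 5, for all $Q\in\mathcal Q_S$,

$$
G_S(w_Q)\le G_S(w_S)+c\sqrt{\frac{\Delta_Q(d+\beta)}m}+c\,\frac{d+\beta}m .
$$

To conclude, use $\sqrt{\Delta_Q\beta/m}\le\eta\Delta_Q+\beta/(\eta m)$ and $L_S/m+\Delta_Q=\mathcal C_Q^S$. ∎

### 6.2 Two Bounds for the Risk of the Majority Vote

**PAC-Bound A.** *For any distribution $D$, any $\eta\in(0,1]$, any $\gamma\in(0,\frac12]$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q\in\mathcal Q_S$ satisfies*

$$
R_D(B_Q)\le\mathcal C_Q^S+c\,\varepsilon_Q\qquad\text{and}\qquad R_D(B_Q)\le\Pr_S\big(\overline M_Q<\gamma\big)+\frac c\gamma\,\varepsilon_Q .
$$

**Proof.** The losses $\min\{1,(1-t)_+^2\}$ and $\min\{1,(1-t/\gamma)_+\}$ dominate $\mathbf 1\{t\le0\}$. They are $4$-regular and $(2/\gamma)$-regular, respectively. The empirical mean of the first is at most $\mathbf E_S(1-\overline M_Q)^2=\mathcal C_Q^S$, and that of the second is at most $\Pr_S(\overline M_Q<\gamma)$. Apply Theorem 8 to each, with $\delta/2$. ∎

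The choice $\eta=\min\{1,\sqrt{\ln(e/\delta)/(\kappa m)}\}$ gives (1).

MinCq minimizes $\mu_2$ over quasi-uniform distributions with $\mu_1=\mu$. Since PAC-Bound A is uniform in $Q$, it covers all values of $\mu$ at once, including one selected on $S$. By the proof of Proposition 1, the output of MinCq has $\Delta_Q=0$ whenever $\mu$ is below a positive threshold that depends on $S$. In that case,

$$
R_D(B_Q)\le\mathcal C_Q^S+c\Big(\frac dm+\sqrt{\frac{\ln(e/\delta)}m}\Big).
$$

The complexity cost is thus smallest for small $\mu$, which is where PAC-Bound 3 of Germain et al. (2015) becomes trivial. For fixed $\gamma$, the second inequality of PAC-Bound A gives the same rate with the margin error as leading term. The fast rate therefore does not rely on slack in Chebyshev's inequality.

### 6.3 Optimality

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le d\le m$, $0\le\Delta\le\kappa\le1$ and $e^{-m}\le\delta\le e^{-30}$, and put $\beta=\ln(1/\delta)$. There are voters spanning a space of dimension $d$ and a distribution $D$ such that, with probability greater than $\delta$, some $Q\in\mathcal Q_S$ has $\mathcal C_Q^S\le\kappa$, $\Delta_Q\le\Delta$ and*

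$$
R_D(B_Q)\ge\mathcal C_Q^S+c_0\left(\sqrt{\frac{\Delta d}m}+\frac dm+\sqrt{\frac{\kappa\beta}m}+\frac\beta m\right).
$$

**Proof.** Take $\mathcal X=\{0,\dots,d\}$, $y=1$, and $f_j(x)=\mathbf 1\{x=j\}$ for $1\le j\le d$. Let $Q$ be uniform on $\{f_j:j\in J\}$, where $J$ has positive empirical mass. Then $R_D(B_Q)$ and $\mathcal C_Q^S$ are the true and empirical masses of $\mathcal X\setminus J$. It suffices to match the largest of the four terms, so we treat them separately.

*Case 1: the term $\beta/m$.* Put mass $p=\beta/(2m)\le\frac12$ on $0$ and the rest on $1$. Take $J=\{1\}$, so that $\Delta_Q=0$. With probability $(1-p)^m>e^{-2pm}=\delta$, we have $\mathcal C_Q^S=0$, while $R_D(B_Q)=p$.

*Case 2: the term $\sqrt{\kappa\beta/m}$.* By Case 1, we may assume $\kappa>\beta/m$. Use the same construction with $p=\kappa/2$. The reverse Chernoff bound of Klein and Young (2015) states that a binomial frequency $\hat p$ satisfies

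$$
\Pr\big(\hat p\le(1-\epsilon)p\big)\ge e^{-9\epsilon^2pm}\qquad\text{if }p,\epsilon\in(0,\tfrac12]\text{ and }\epsilon^2pm\ge3 .
$$

These conditions hold for $\epsilon^2=\beta/(10pm)$. So, with probability greater than $\delta$, we have $\mathcal C_Q^S\le\kappa/2$ and $R_D(B_Q)-\mathcal C_Q^S\ge\epsilon p=\sqrt{\kappa\beta/(20m)}$.

*Case 3: the first two terms.* For $d=1$ they are dominated by the others, so let $d\ge2$. Put mass $p=\frac12\max\{\Delta/d,1/m\}$ on each of $1,\dots,d-1$, and the rest on $d$. Let $\hat p_j$ be the empirical frequencies, and take $J=\{d\}\cup\{1\le j<d:\hat p_j\ge p\}$. Then $\mathcal C_Q^S\le\Delta/2$, since $\mathcal C_Q^S\le dp$ always and $\mathcal C_Q^S=0$ when $p=1/(2m)$. Both constraints on $Q$ are therefore met, and

$$
R_D(B_Q)-\mathcal C_Q^S=Y:=\sum_{j=1}^{d-1}(p-\hat p_j)_+ .
$$

The count $m\hat p_j$ has variance $\sigma^2\ge mp/2\ge\frac14$, and fourth central moment at most $3\sigma^4+\sigma^2\le7\sigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\sigma/\sqrt7$. Hence

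$$
\mathbf EY\ge\frac{(d-1)\sigma}{2\sqrt7\,m},\qquad\mathbf EY^2\le\frac{(d-1)^2\sigma^2}{m^2}.
$$

The Paley–Zygmund inequality gives $Y\ge\frac12\mathbf EY$ with probability at least $1/112>\delta$. Finally, $\mathbf EY$ is at least a constant times $d\sqrt{p/m}$, which is of order $\sqrt{\Delta d/m}+d/m$. ∎

## 7. A Bound without the Number of Voters

PAC-Bound A is trivial when $d$ is of order $m$. Regularization removes this restriction for the minimizer, which Proposition 1 lets us compute by solving one linear system.

**PAC-Bound B.** *For any distribution $D$, any $\lambda>0$, any $\eta\in(0,1]$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $Q$ of $\mathcal C^S_{Q,\lambda}$ over $\mathcal Q_S$ satisfies*

$$
R_D(B_Q)\le\mathcal C^S_{Q,\lambda}+c\Big(\frac{d_S}m+\eta\,\mathcal C^S_{Q,\lambda}+\frac{\ln(e/\delta)}{\eta m}\Big).
$$

**Proof.** By Proposition 1, $w_Q=w_S$ and $\mathcal C^S_{Q,\lambda}=L_S/m$. The inequality is trivial if $d_S>m/8$ or $\eta m<8$. Otherwise, use Section 5 with

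$$
\ell(t)=\min\{1,(1-t)^2/2\},\quad B=2,\quad k=\lfloor\eta m/4\rfloor,\quad\beta=\ln(2e/\delta),\quad\Phi=\Gamma .
$$

For a removable $z$, Equation (3) gives $(1-h_z)^2v_z\le r_z^2/2$. As $v_z\le1$, this implies $v_z\le r_z^2/2+2h_z$. For any other $z$, we have $v_z=2\le r_z^2/2+4h_z$. Therefore

$$
\widehat\ell(T)\le\frac{L_S/2+4d_S}{m-k}.
$$

Since $\sqrt\ell$ is $1$-Lipschitz,

$$
\ell_{w_S}(z)\le(1+\eta)\,\ell_{w^-}(z)+\frac2\eta\langle w^--w_S,z\rangle^2 .
$$

Multiply this inequality by the weight $a$ that Lemma 4 associates with $T$, and add $(1-a)\ell_{w_S}\le1-a$. Taking expectations gives

$$
\mathbf E_D\ell_{w_S}\le(1+\eta)\,\mathbf E_D\ell_{w^-}+\mathcal E,\qquad\mathcal E=\frac{\Gamma(T)+16\|w^--w_S\|_T^2/\eta}{|T|}.
$$

Lemma 6 gives $\mathbf E_\rho\|w^--w_S\|_T^2\le c(\eta^2L_S+\eta d_S)$. Together with (5), this shows that $\mathbf E_\rho\mathcal E\le c(d_S+\beta+\eta L_S)/m$. By (7),

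$$
\frac{\mathbf E_D\ell_{w_S}}{1+\eta}-\frac{L_S/2+4d_S}{m-k}\le\frac{2\beta}k+\frac cm(d_S+\beta+\eta L_S).
$$

The result follows from $R_D(B_Q)\le2\,\mathbf E_D\ell_{w_S}$ and $\eta m/8\le k\le\eta m/4$. ∎

To compare with MinCq, let $Q'$ be any quasi-uniform distribution with mean margin at least $\mu>0$ on $S$. Since $\|q'\|\le1$ and its moments satisfy $\mu_2\ge\mu_1^2\ge\mu^2$, we have $\mathcal C^S_{Q',\lambda}\le\mathcal C^S_{Q'}+\lambda/(\mu^2m)$. Hence the regularized minimizer satisfies, simultaneously for all such $Q'$,

$$
R_D(B_Q)\le\mathcal C_{Q'}^S+\frac\lambda{\mu^2m}+c\Big(\frac{d_S}m+\sqrt{\frac{\ln(e/\delta)}m}\Big).
$$

The inequality $d_S\le m/\lambda$ and the choice $\lambda=\mu\sqrt m$ give a complexity cost of order $1/(\mu\sqrt m)$ for any number of voters. The corresponding cost in PAC-Bound 3 is of order $1/(\mu^2\sqrt m)$, up to a logarithm. This worst-case rate also follows from Rademacher bounds (Bartlett and Mendelson, 2002), but PAC-Bound B improves on it when the voters are correlated. For example, if $\sigma_j\le m/j^2$, then $d_S\le c\sqrt{m/\lambda}$, and $\lambda=\mu^{4/3}m^{1/3}$ gives a complexity cost of order $(\mu m)^{-2/3}$.

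## 8. Conclusion

We have determined the order of the correction that turns the empirical C-bound into a risk bound, as a function of the dimension, the confidence, the level of the bound and its distance to the minimum. Small margins cost nothing in this correction, and minimizing the C-bound lowers the complexity term from $\sqrt{d/m}$ to $d/m$.

The improvement concerns rates. We have not optimized the constants, and we do not claim smaller numerical values on small samples. The bound with an effective dimension covers only the regularized minimizer, and voters built from the training examples are not treated.

## Appendix A. Auxiliary Mathematical Results

**Lemma 10 (Chernoff bounds).** *Let $\xi_1,\dots,\xi_N\in[0,1]$ be adapted to a filtration, with conditional means $p_t$ given the past. Then $\exp\sum_t(\xi_t-2p_t)$ and $\exp\sum_t(p_t/2-\xi_t)$ have expectation at most one. Consequently, each of the inequalities $\sum\xi_t\le2\sum p_t+\beta$ and $\sum p_t\le2\sum\xi_t+2\beta$ fails with probability at most $e^{-\beta}$.*

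**Proof.** On $[0,1]$, we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. Take successive conditional expectations, then use Markov's inequality. ∎

**Lemma 11 (PAC-Bayesian inequality).** *Let $\pi$ be independent of $S$, and suppose that the expectation of $e^{F(S,\theta)}$ over $S$ and $\theta\sim\pi$ is at most $K$. With probability at least $1-e^{-\beta}$, every $\rho$ satisfies $\mathbf E_{\theta\sim\rho}F(S,\theta)\le\mathrm{KL}(\rho\|\pi)+\beta+\ln K$.*

**Proof.** Combine Markov's inequality with the change of measure inequality $\mathbf E_\rho F\le\mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^F$ (Germain et al., 2015, Lemma 17). ∎

**Lemma 12.** *Let $z_1,\dots,z_N$ be drawn independently from $D$, and let $a(z)\in[0,1]$ be a fixed function. For a vector $u$ and a set $H=\{z:\langle v,z\rangle\ge b\}$, put*

$$
\psi_{u,H}(z)=a(z)\langle u,z\rangle\mathbf 1_H(z),\qquad V(u)=N\,\mathbf E_D[a^2\langle u,z\rangle^2]+\sum_ia(z_i)^2\langle u,z_i\rangle^2 .
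$$

*With probability at least $1-2e^{-\beta}$, for all $u$ and $H$,*

$$
\Big|\sum_i\big(\mathbf E_D\psi_{u,H}-\psi_{u,H}(z_i)\big)\Big|\le c\sqrt{(d+\beta)V(u)} .
$$

**Proof.** Take an independent copy $z_1',\dots,z_N'$ of the sample. Put $b_i=a(z_i)\langle u,z_i\rangle$, $b_i'=a(z_i')\langle u,z_i'\rangle$ and $V'(u)=\sum_i(b_i^2+b_i'^2)$.

Suppose that the deviation exceeds $(2K+2)\sqrt{V(u)}$ for some pair $(u,H)$, and fix this pair. By Chebyshev's and Markov's inequalities, with conditional probability at least $\frac12$, the deviation of the copy is at most $2\sqrt{V(u)}$ and $V'(u)\le4V(u)$. The two empirical sums then differ by more than $K\sqrt{V'(u)}$. By symmetry, the probability of the supposed event is at most $2\Pr\big(\exists u:\mathcal N(u)>K\sqrt{V'(u)}\big)$, where

$$
\mathcal N(u)=\sup_H\Big|\sum_i\epsilon_i\big(\psi_{u,H}(z_i)-\psi_{u,H}(z_i')\big)\Big|
$$

and the $\epsilon_i$ are independent uniform signs.

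Condition on both samples. The function $\mathcal N$ is a seminorm that vanishes wherever $V'$ does, and $V'$ has rank at most $d$. So the supremum of $\mathcal N$ on $\{V'=1\}$ is at most twice its maximum on a $\frac12$-net of at most $5^d$ points.

Fix a point $u$ of the net. On the span of the examples, the sets $H$ have VC dimension at most $d+1$. Their covering numbers in $L^2$ of any probability measure are thus at most $(c/r)^{cd}$ at radius $r\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Use the measures with weights proportional to $b_i^2$ and to $b_i'^2$. Dudley's entropy integral (ibid., Corollary 2.2.8) then gives $\mathbf E_\epsilon\mathcal N(u)\le c\sqrt d$.

Changing $\epsilon_i$ changes $\mathcal N(u)$ by at most $2(|b_i|+|b_i'|)$, and the squares of these numbers sum to at most $8$. By the bounded differences inequality, $\Pr(\mathcal N(u)>c\sqrt d+t)\le e^{-t^2/4}$. A union bound over the net shows that $K=c\sqrt{d+\beta}$ suffices. ∎

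## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 2011.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- J. Bastian, B. Leblanc, P. Germain, A. Habrard, G. Metzler, E. Morvant and P. Viallard. On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.
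- P. Germain, A. Lacasse, F. Laviolette, M. Marchand and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16:787–860, 2015.
- M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. arXiv:2502.16462, 2025.
- P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.
- A. Lacasse, F. Laviolette, M. Marchand, P. Germain and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.
- K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
- F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *JMLR*, 2007.
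- A. Masegosa, S. Lorenzen, C. Igel and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- P. Viallard, P. Germain, A. Habrard and E. Morvant. Self-bounding majority vote learning algorithms by the direct minimization of a tight PAC-Bayesian C-bound. *ECML PKDD*, 2021.
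- Y.-S. Wu, A. Masegosa, S. Lorenzen, C. Igel and Y. Seldin. Chebyshev–Cantelli PAC-Bayes–Bennett inequality for the weighted majority vote. *NeurIPS*, 2021.
- Y.-S. Wu and Y. Seldin. Split-kl and PAC-Bayes-split-kl inequalities for ternary random variables. *NeurIPS*, 2022.
- V. Zantedeschi, P. Viallard, E. Morvant, R. Emonet, A. Habrard, P. Germain and B. Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. *NeurIPS*, 2021.
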